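# Which Prices Make an Action Optimal in POMDPs with State-Requests?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can pay to see its state may change its optimal action as the price rises, and later change back. We determine exactly which sets of prices can make an action optimal in a finite discounted POMDP with state requests: they are the closed sets that are constant at large prices. For rational data, they are the effectively closed sets of this kind. Two observations suffice, and a single finite model exhibits every closed subset of $(0,1]$ as its belief varies. The request decision itself obeys a price threshold if $\gamma\le 1/2$, and can be optimal on any bounded closed set if $\gamma>1/2$. Free observations are essential: without them, switches can accumulate at no more than $|\mathcal S|+1$ prices. Finally, we bound the losses involved in these switches, with an optimal exponent and independently of the size of the model.

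## 1 Introduction

In a *POMDP with State Requests* (POMDP-SR), introduced by Avalos et al. (2024), an agent receives ordinary observations for free and may pay a price $c$ to see the true state before acting. A robot with one cheap sensor and one power-hungry sensor is a typical case. The price is often the least certain part of such a model, because it converts energy or privacy into reward. It is therefore natural to ask how the optimal decision depends on it.

Avalos et al. observe that this dependence need not be monotone. Their Appendix B gives an environment in which one action is best both under full observability and without requests, while another is optimal exactly for $c\in[1,4]$. This raises the question we study: *which sets can take the place of $[1,4]$?*

A finite horizon allows only finite unions of intervals. For an infinite horizon, we show that the only restrictions are the evident ones, namely continuity and the uselessness of very expensive requests.

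The paper makes three contributions: 1) it characterizes the price sets of actions, for real and for rational data and for every discount factor (Theorem 5); 2) it does the same for the request decision when $\gamma>1/2$, and this range is sharp (Theorem 7); 3) it shows that models without free observations are far more restricted (Theorem 8), and that in every model only a few switches can involve large losses (Theorem 10).

## 2 Background

**POMDPs** A POMDP $\langle\mathcal S,\Omega,\mathcal A,\mathbf P,\mathcal O,\mathcal R,\gamma\rangle$ has finite sets of states, observations and actions, and a discount factor $\gamma\in(0,1)$. It is *rational* if all its numerical data are rational. We write $\tau(b,a,o)$ for the belief update and identify a state $s$ with its *corner belief*. Set
$$H=\frac1{1-\gamma},\qquad \Lambda=H\,(\max\mathcal R-\min\mathcal R).$$

**State requests** Before each action, the agent either requests the state ($\iota$) at price $c>0$ or does not ($\bar\iota$). Let $R^\pi(b)$ be the expected discounted environment reward of a policy $\pi$, and $N^\pi(b)\in[0,H]$ its expected discounted number of requests. The optimal value is $V_c(b)=\sup_\pi\,(R^\pi(b)-cN^\pi(b))$. It equals the largest of
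$$Q_c(b,a)=\mathcal R(b,a)+\gamma\sum_oP(o\mid b,a)V_c(\tau(b,a,o)),\qquad Q_c(b,\iota)=-c+\sum_sb(s)V_c(s),$$
and always choosing a maximizer is optimal. Put $Q_c(b,\bar\iota)=\max_aQ_c(b,a)$. Requesting is never optimal at a corner belief. We denote by $V_\infty$ the value when requests are forbidden.

**Computability** An open set is *effectively open* if it is the union of a computably enumerable (c.e.) family of rational open intervals. Its complement in $(0,\infty)$ is *effectively closed*. We use two published results.

* **Davis–Putnam–Robinson–Matiyasevich** (see Matiyasevich, 1993). For every c.e. set $W\subseteq\mathbb N^j$ there is an integer polynomial $P$ such that $v\in W$ if and only if $P(v,y)=0$ for some tuple $y$ of natural numbers.
* **Madani, Hanks and Condon (2003).** For each fixed $\eta\in(0,1/2)$, no algorithm distinguishes rational probabilistic automata that accept some word with probability above $1-\eta$ from those that accept every word with probability at most $\eta$.

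## 3 Framework

**Price sets** For a decision $d\in\mathcal A\cup\{\iota,\bar\iota\}$, the *regret* at price $c$ is $V_c(b)-Q_c(b,d)$, and the *price set* is
$$K(b,d)=\{c>0: Q_c(b,d)=V_c(b)\}.$$
"Closed" always means closed in $(0,\infty)$. A set is *eventually constant* if it or its complement is bounded.

**Lemma 1.** *The functions $V_c(b)$ and $Q_c(b,d)$ are convex, nonincreasing and $H$-Lipschitz in $c$, and $V_c=V_\infty$ for $c\ge\Lambda$. Every price set is closed and either contains or misses $(\Lambda,\infty)$. The set $K(b,\iota)$ misses it. If the POMDP and $b$ are rational, every price set is effectively closed.*

*Proof.* The functions are suprema of affine functions with slopes in $[-H,0]$. This gives the first assertion and closedness.

Suppose a policy first requests at time $T$. Replacing its continuation by one without requests loses at most $\gamma^T\Lambda$ and saves at least $\gamma^Tc$. Hence $V_c=V_\infty$ for $c\ge\Lambda$. On that range $Q_c(b,a)$ is constant and $Q_c(b,\iota)$ is strictly decreasing.

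For rational data, value iteration approximates the regret at any rational price to any precision. Whenever it certifies a regret above a rational $\eta>0$, list the interval of radius $\eta/(2H)$ around that price. The positive prices covered are exactly those with positive regret. ∎

**Toll models** The price affects the agent only through requests that it chooses to make, and each request exposes the whole hidden state. Our constructions therefore need models in which the agent requests only when prompted.

A *toll model* is given by a finite set $X$ and, for each action $a$, a nonnegative $X\times X$ matrix $M_a$ and nonnegative vectors $r_a,n_a$. We require that
$$M_a\mathbf 1+n_a\le\gamma\mathbf 1\ \text{ for all }a,\qquad r_{a_0}=0\ \text{ for some action }a_0 .$$
Each action is also labelled as a guess of $0$ or of $1$, and both labels occur. The state space is $X\cup\{\top_0,\top_1,\bot\}$.

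* In $q\in X$, action $a$ has reward $-r_a(q)$. It leads to $q'\in X$ with probability $M_a(q,q')/\gamma$, to each $\top_i$ with probability $n_a(q)/(2\gamma)$, and otherwise to $\bot$.
* In the *toll state* $\top_i$, guessing $i$ has reward $0$ and guessing wrongly has reward $-2$. The next state is $\bot$, which is absorbing with reward $0$.
* Toll states emit the observation *alarm*. All other states emit *quiet*.

Write $\hat c=\min(c,1)$. For a row vector $u$ on $X$ and an infinite action word $w$, define
$$\rho_u(w)=\sum_{t\ge0}uM_{w_1}\cdots M_{w_t}\,r_{w_{t+1}},\qquad \nu_u(w)=\sum_{t\ge0}uM_{w_1}\cdots M_{w_t}\,n_{w_{t+1}} .$$

**Lemma 2.** *In a toll model started from a belief $u$ on $X$, requesting before the alarm is strictly suboptimal, and*
$$V_c(u)=-\min_w\big(\rho_u(w)+\hat c\,\nu_u(w)\big)\ \ge\ -\gamma\hat c .$$

*Proof.* At the alarm, the belief is uniform on $\{\top_0,\top_1\}$. Requesting costs $c$ and guessing blindly costs $1$ on average, so the value there is $-\hat c$.

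Now consider any belief on $X\cup\{\bot\}$. All rewards are nonpositive, so requesting has value at most $-c$. Playing $a_0$ until the alarm has value at least $-\gamma\hat c>-c$, because at most one toll is ever met.

An optimal deterministic policy therefore sees only *quiet* before the alarm, and is described until then by a word $w$. Under this word, $\gamma^t\Pr(s_t=q)=(uM_{w_1}\cdots M_{w_t})_q$. Summing rewards and tolls gives the formula. ∎

## 4 Universality of Price Sets

We first build a model in which the agent spells out the price. We then reward it for proving that the number it spells lies in a given open set.

### 4.1 The digit model

Fix an integer $B>1/\gamma$ and put $\theta=\gamma-1/B$. The actions are the digits $\sigma\in\{0,\dots,B-1\}$. Digit $0$ guesses $0$ and the others guess $1$. The *digit model* is the toll model on $X=\{e,f,g\}$ whose only nonzero data are
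$$M_\sigma(e,e)=\frac1{B^2},\qquad M_\sigma(e,f)=\frac\sigma{B^2},\qquad M_\sigma(f,f)=M_\sigma(g,g)=\frac1B,$$
$$r_\sigma(e)=\frac{\theta\sigma^2}{2B^2},\qquad r_\sigma(f)=\frac{\theta\sigma}B,\qquad n_\sigma(g)=\frac{\theta(B-1-\sigma)}B .$$
It has six states. For $\gamma>1/2$ we can take $B=2$, which gives two actions.

**Theorem 3.** *Let $u$ be uniform on $\{e,g\}$ and let $c\in(0,1]$. Then $V_c(u)=-\frac\theta4(2c-c^2)$. Until the alarm, every optimal deterministic policy plays the digits of a base-$B$ expansion of $c$.*

*Proof.* For a word with digits $\sigma_1,\sigma_2,\dots$, put $x_t=\sum_{i\le t}\sigma_iB^{-i}$ and $x(w)=\lim x_t$. Start from the vector $v=\delta_e+\delta_g$. By induction, the weights on $e,f,g$ after $t$ steps are $B^{-2t}$, $x_tB^{-t}$ and $B^{-t}$.

The term of index $t$ in $\rho_v$ is therefore $\frac\theta2(x_{t+1}^2-x_t^2)$. Hence $\rho_v(w)=\frac\theta2x(w)^2$, and likewise $\nu_v(w)=\theta(1-x(w))$. This gives
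$$\rho_v(w)+\hat c\,\nu_v(w)=\tfrac\theta2\big[(x(w)-\hat c)^2+2\hat c-\hat c^2\big].\tag{1}$$
The minimizers are the words with $x(w)=\hat c$. Since $u=v/2$ and every all-quiet history has positive probability, Lemma 2 gives both claims. ∎

The value is strictly convex on $(0,1]$, so no policy is optimal at two different prices in that range.

### 4.2 A universal model

**Theorem 4.** *For every $\gamma\in(0,1)$ there is a toll model $\mathcal G$ with the following property. For each open $O\subseteq\mathbb R$ there is a belief $u_O$ on $X$ such that*
$$\beta_O(c):=V_c(u_O)-V_c(u_\emptyset)$$
*is positive if $\hat c\in O$ and zero otherwise. If $\gamma$ is rational, then $\mathcal G$ is rational, and $u_O$ can be taken rational whenever $O$ is effectively open.*

*Proof sketch.* One real number, stored in the belief, encodes $O$. While playing digits, the agent may increment counters and claim a bonus. The bonus is a polynomial in the counters, the stored number and the number spelled so far. It is positive only when the counters certify that the spelled number lies well inside $O$.

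If $\hat c\in O$, the agent can spell $\hat c$ and collect a bonus. Otherwise, a bonus requires spelling a wrong number, and by (1) this costs at least as much as it earns. The bonus is paid as a reduction of the toll probability, so Lemma 2 applies at all prices, however small. Appendix B.1 gives the full proof. ∎

### 4.3 Actions and requests

**Theorem 5.** *Let $\gamma\in(0,1)$ and $K_1,\dots,K_m\subseteq(0,\infty)$. The following are equivalent.*

1. *Some POMDP with discount $\gamma$ has a state $s$ and distinct actions $a_1,\dots,a_m$ such that $K(s,a_i)=K_i$ for all $i$, and no other action is ever optimal at $s$.*
2. *The sets $K_i$ are closed, eventually constant, and cover $(0,\infty)$.*

*Two observations suffice, and the numbers of states and actions need depend only on $m$ and $\gamma$. For rational $\gamma$, the same equivalence holds with "rational POMDP" in (1) and "effectively closed" in (2).*

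*Proof.* Lemma 1 shows that (1) implies (2). For the converse, multiplying all rewards by an integer multiplies all price sets by that integer. We may thus assume that each $K_i$ contains or misses $[1,\infty)$. Put $O_i=(0,\infty)\setminus K_i$ and $O_0=\emptyset$.

Add the following states to $\mathcal G$, duplicating actions if there are fewer than $m$. Unspecified rewards are zero.

* From the root $s$, action $a_i$ leads to $s_{i,1}$. Any other action has reward $-1$ and leads to $\bot$.
* From $s_{i,j}$, where $1\le i,j\le m$, every action leads with probability $1/2$ to $s_{i,j+1}$, with $s_{i,m+1}=\bot$. Otherwise it leads to $\mathrm{in}_j$ if $j\ne i$, and to $\mathrm{in}_0$ if $j=i$.
* From $\mathrm{in}_j$, the next state is drawn from $u_{O_j}$.

The states $\mathrm{in}_j$ emit *alarm* and the other new states emit *quiet*. The agent therefore knows the state until it enters $X$, and
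$$Q_c(s,a_i)=\gamma^2\sum_{j=1}^m(\gamma/2)^jV_c(u_{O_j})-\gamma^2(\gamma/2)^i\beta_{O_i}(c).$$
By Lemma 2 these values exceed $-1$, so no other action is optimal. The sum does not depend on $i$. Since the $K_i$ cover $(0,\infty)$, at least one $\beta_{O_i}(c)$ vanishes. Hence $a_i$ is optimal exactly when $\beta_{O_i}(c)=0$, that is, when $c\in K_i$. The construction preserves rationality. ∎

For a single action, the model need not depend on the set at all.

**Corollary 6.** *For every $\gamma\in(0,1)$ there is one POMDP, rational if $\gamma$ is, with an action $a$ such that every closed $K\subseteq(0,1]$ equals $K(b,a)\cap(0,1]$ for some belief $b$.*

*Proof.* Add to $\mathcal G$ a copy $\tilde q$ of each $q\in X$, with zero rewards. From $\tilde q$, action $a$ draws the next state from $u_\emptyset$, and every other action leads to $q$. Let $O=(0,\infty)\setminus K$, and let $b$ be the copy of $u_O$. Action $a$ has value $\gamma V_c(u_\emptyset)>-c$, the other actions have value $\gamma V_c(u_O)$, and requesting has value at most $-c$. Apply Theorem 4. ∎

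One might still expect that a request worth making at some price is worth making at every lower price. This is guaranteed exactly when $\gamma\le1/2$.

**Theorem 7.** *If $\gamma\le1/2$, every set $K(b,\iota)$ is empty or an interval $(0,c_0]$. If $\gamma>1/2$, the pairs $(K(b,\iota),K(b,\bar\iota))$ that occur with discount $\gamma$ are exactly the pairs $(K,K')$ of closed sets covering $(0,\infty)$ with $K$ bounded. Two observations suffice. For rational $\gamma>1/2$, rational POMDPs and beliefs give exactly the effectively closed pairs of this kind.*

*Proof sketch.* Skipping a request can cause at most $\gamma/(1-\gamma)$ discounted requests later. This gives the first claim by a known argument (see Section 7). When $\gamma>1/2$, we arrange for skipping to cause exactly one additional discounted request. The direct costs then cancel, and Theorem 4 decides the comparison. See Appendix B.2. ∎

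## 5 Bounds

We now give two limits on this behavior.

**Without free observations** Define the *break-even price* of a belief by
$$c^*(b)=\inf\{c>0:V_c(b)=V_\infty(b)\}.$$
Access to requests has positive value exactly at the prices below it.

**Theorem 8.** *Suppose $|\Omega|=1$ and fix a belief $b$. Let $0=c_0<c_1<\dots<c_n$ list $0$ and the break-even prices of $b$ and of the corner beliefs, so that $n\le|\mathcal S|+1$. Then $V_c(b)$ has finitely many linear pieces on every interval $(c_i,c']$ with $c'<c_{i+1}$, and is constant beyond $c_n$. The boundary of any price set $K(b,d)$ can accumulate only at $c_1,\dots,c_n$, and only from below.*

*Proof sketch.* On such an interval, from each of these beliefs either it is optimal never to request, or a request is needed within a bounded time. Finitely many plans therefore suffice. See Appendix B.3. ∎

The two observations in Theorems 5 and 7 thus cannot be reduced to one. Section 6 shows that accumulation does occur with one observation. Moreover, break-even prices cannot be approximated, even though the values themselves can.

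**Lemma 9.** *Fix a rational $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. No algorithm, given a rational POMDP with discount $\gamma$, one observation and rewards in $[-1,1]$, together with a state $s$, distinguishes $c^*(s)\ge1-\delta$ from $c^*(s)\le\delta$.*

*Proof.* Take a probabilistic automaton with initial state $s$ that satisfies the promise of Madani et al. with $\eta=\delta/2$. Choose $k$ with $\gamma^k\le\eta$. The actions are the letters, *stop*, and two guesses.

Letters run the automaton. In an accepting state, *stop* starts a chain of $k$ delay states, followed by a prize state that carries a fresh uniform bit. Every other non-letter action in an automaton state leads to an absorbing state $\bot$. In the prize state, a correct guess pays $1$, a wrong guess pays $-1$, and the next state is $\bot$. All other rewards are zero, so $V_\infty(s)=0$.

Suppose a word is accepted with probability $p$. Playing it, stopping, and requesting at the prize time $t$ yields $\gamma^t(p-c)$. Hence $c^*(s)\ge p$.

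Suppose instead that all words have acceptance probability at most $\eta$. A deterministic policy that requests at all makes its first request at a fixed time $t$, and earns zero in expectation before then. At that time it is in a delay or prize state with probability at most $\eta$. Those states have value at most $1$, and all others have value at most $\gamma^k$. The policy earns at most $\gamma^t(2\eta-c)$, so $c^*(s)\le\delta$. ∎

**Depth of the gaps** We return to arbitrary observations. A *gap* of $K(b,d)$ is a bounded component of $(0,\infty)\setminus K(b,d)$. Its *depth* is the supremum of the regret of $d$ on it.

**Theorem 10.** *In every POMDP-SR, for every belief and decision,*
$$\sum_{\text{gaps }G}\sqrt{\operatorname{depth}(G)}\ \le\ \sqrt{2\Lambda\ln(1+H)} .$$
*For every $\gamma$ and every $p\in(0,1/2)$, there is a ten-state model with $\sum_G\operatorname{depth}(G)^p=\infty$.*

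*Proof sketch.* A deep gap requires either a long range of prices or a large drop in the number of requests. Both are limited in total, and the Cauchy–Schwarz inequality combines the two limits. Appendix B.4 proves the bound, and Section 6 gives the model. ∎

In particular, at most $\sqrt{2\Lambda\ln(1+H)/\varepsilon}$ gaps have depth $\varepsilon$ or more, whatever the size of the model.

## 6 Examples

**Cantor** Take $B\ge3$ and two copies of $\{e,f,g\}$ that share the toll states and $\bot$. In the second copy, digit $1$ acts as digit $0$. From a root $s$, action $0$ leads to the belief $u$ of the second copy, and every other action leads to that of the first. There are ten states.

Let $C_B\subseteq[0,1]$ consist of the numbers that have a base-$B$ expansion without the digit $1$. By (1), the regret of action $0$ at $s$ is exactly
$$\tfrac{\gamma\theta}4\operatorname{dist}(\hat c,C_B)^2 .$$
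For $B=3$, the price set of this action coincides on $(0,1]$ with the middle-thirds Cantor set.

For general $B$ and each $j\ge1$, there are $(B-1)^{j-1}$ gaps of length $B^{-j}$ and depth $\gamma\theta B^{-2j}/16$. The sum of the $p$-th powers of the depths diverges once $B-1\ge B^{2p}$. For $p<1/2$ this holds for large $B$, which proves the second part of Theorem 10.

**Ripening** This model has one observation and infinitely many switches. A fruit is ripe or unripe, and a clock has phase $0$ or $1$. Waiting flips the phase and ripens an unripe fruit with probability $1/2$. A ripe fruit stays ripe and carries a uniform bit that is redrawn at every step. Guessing the bit ends the episode. If the fruit is ripe and the phase is $0$, a correct guess pays $1$ and a wrong one pays $-1$. All other rewards are zero. At the root, the agent chooses to start with an unripe fruit in phase $j=0$ or $j=1$.

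Let $c\in(1/2,1)$. A ripe state in phase $0$ has value $1$. From any other state, the expected reward before the first request is zero, so the value lies in $[0,1-c]$. A first request in phase $1$ therefore gives a negative return.

Let $v$ be the value of the unripe state in phase $0$. Starting in phase $j$, waiting for $t\ge1$ steps with $t\equiv j\pmod 2$, and then requesting yields
$$y_t=(1-v)\,\gamma^t(\xi-2^{-t}),\qquad \xi=\frac{1-c}{1-v}.$$
This is positive for large $t$, so the value of starting in phase $j$ is $\max_{t\equiv j}y_t$.

Put $\zeta=(1-\gamma)\xi/(1-\gamma/2)$. The difference $y_{t+1}-y_t$ has the sign of $2^{-t}-\zeta$. Hence $t$ is the unique maximizer whenever $2^{-t}<\zeta<2^{-t+1}$. As $c\uparrow1$, the continuous positive quantity $\zeta$ tends to $0$. The unique optimal choice at the root therefore alternates infinitely often.

**Uncomputable decisions** Fix a rational $\gamma>1/2$. Let $A,A'\subseteq\mathbb N$ be disjoint c.e. sets that no computable set separates, and let $L_n=(\frac1{n+2},\frac1{n+1})$. Apply Theorem 7 to
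$$K=(0,1]\setminus\bigcup_{n\in A}L_n,\qquad K'=(0,\infty)\setminus\bigcup_{n\in A'}L_n .$$
An optimal request decision at the midpoints of the $L_n$ would separate $A$ from $A'$. So, for one fixed rational model and belief, no algorithm maps each rational price to an optimal decision, however it breaks ties.

## 7 Related Work

**Costly state information** Planning with a priced perfect sensor was studied by Hansen (1994), and in the presence of ordinary observations by Armstrong-Crews and Veloso (2007). Up to a rescaling of the price, the one-observation case is the model of Nam et al. (2021) and Kapoor and Nair (2025). The latter give a computable price below which always sensing is optimal, and a sufficient condition for truncating blind action sequences without loss. Theorem 8 uses the same truncation idea uniformly over intervals of prices. Bertrand and Genest (2011) minimize requests under a reachability constraint. The closest precedent for our question is the example of Avalos et al. (2024). We know of no earlier characterization of price sets.

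**Indexability** The requirement that every $K(b,\iota)$ be an initial interval corresponds to the indexability of Whittle (1988). Indexability holds for two-state channels (Liu and Zhao, 2010) and for a class of scalar Kalman filters (Dance and Silander, 2019). Akbarzadeh and Mahajan (2022) show that it holds for finite restless bandits with discount below $1/2$, and we claim no novelty for the first sentence of Theorem 7. Non-indexable finite-state bandits have been known since Whittle's paper, but their price sets are finite unions of intervals. Theorem 7 describes every way in which the property can fail at a belief of a POMDP-SR.

**Automata and convexity** Madani et al. (2003) prove that exact threshold questions for discounted POMDPs are undecidable. This does not determine the shape of price sets, as Theorem 8 and Lemma 9 together illustrate. Several of our ingredients are classical. Equation (1) is the quadratic scoring rule of Brier (1950), evaluated digit by digit as in Culik and Karhumäki (1994). Turning signed weights into probabilities by adding a constant goes back to Turakainen (1969). Diophantine equations have been encoded in probabilistic automata before, for instance by Bell (2019). The square root in Theorem 10 is the familiar rate for approximating convex functions (Rote, 1992).

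## 8 Conclusion

Every closed, eventually constant set of prices is the price set of an action in a finite POMDP-SR with two observations. For $\gamma>1/2$, every bounded closed set is the price set of a request. Removing the free sensor rules out this behavior, and in every model all but a few gaps are shallow.

The universal model inherits its size from a Diophantine polynomial, and we have not tried to make it small. It remains open how few states suffice, and which of the sets allowed by Theorem 8 occur with one observation.

## A Notations

* $\hat c=\min(c,1)$ is the cost of a toll.
* $B>1/\gamma$ is the base, and $\theta=\gamma-1/B$.
* $x_t$ is the number spelled by the first $t$ digits of a word $w$, and $x(w)$ is its limit. Thus $|x(w)-x_t|\le B^{-t}\le2^{-t}$.
* $\delta_q$ is the unit row vector at $q$, and $\mathbb N$ includes $0$.

## B Proofs

### B.1 Proof of Theorem 4

We first encode all open sets by one parameter.

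**Lemma 11.** *There is a c.e. family of open rational rectangles, with union $U\subseteq\mathbb R^2$, such that every open $O\subseteq\mathbb R$ equals $\{c:(c,\omega)\in U\}$ for some $\omega\in[0,1]$. If $O$ is effectively open, $\omega$ can be taken rational.*

*Proof.* Let $I_1,I_2,\dots$ be a computable list of all nonempty bounded rational open intervals. List two kinds of rectangles.

1. For each $i$, take each of the $2^{i-1}$ intervals at level $i$ of the middle-thirds Cantor construction whose $i$-th ternary digit is $2$. Let $J$ be its open neighborhood of radius $3^{-i-1}$, and list $I_i\times J$.
2. Fix a computable sequence of disjoint nonempty rational open intervals $J_n\subseteq(4/9,5/9)$. List $I\times J_n$ whenever the $n$-th Turing machine prints the rational open interval $I$.

Given $O$, take $\omega=\sum_{i:I_i\subseteq O}2\cdot3^{-i}$. This point of the Cantor set lies in no $J_n$. Distinct intervals at level $i$ are at distance at least $3^{-i}$, so $\omega$ lies in one of the level-$i$ neighborhoods exactly when $I_i\subseteq O$. Its section is therefore $O$.

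The neighborhoods of the first kind all miss $(4/9,5/9)$. So if the $n$-th machine enumerates $O$, any rational $\omega\in J_n$ also has section $O$. ∎

**The polynomial** Let $W$ be the set of $(p,q,p',q')\in\mathbb N^4$ with $q,q'\ge1$ such that
$$\Big(\frac{p-3}q,\frac{p+3}q\Big)\times\Big(\frac{p'-1}{q'},\frac{p'+1}{q'}\Big)\tag{2}$$
is contained in a listed rectangle. This set is c.e. Choose an integer polynomial $P(p,q,p',q',y_1,\dots,y_k)$ that represents it. Introduce registers $z=(x,h,\omega,p,q,p',q',y_1,\dots,y_k)$, call the last $k+4$ of them *counters*, and put
$$F(z)=1-(qx-p)^2-(q'\omega-p')^2-P(p,q,p',q',y)^2\ \le\ 1.$$

An action is a pair $a=(\sigma,j)$, where $\sigma$ is a digit and $j$ is a counter, *idle* or *claim*. It defines an affine map $\phi_a$ on the registers. This map sends $(x,h)$ to $(x+\sigma h/B,\ h/B)$, adds $1$ to $j$ if $j$ is a counter, and fixes everything else.

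Let $z_0$ have $h=1$, the given $\omega\in[0,1]$, and all other registers zero. Along a word $w$, put $z_t=\phi_{w_t}(z_{t-1})$. Then $z_t$ has $x=x_t$ and $h=B^{-t}$, and its counters are integers in $[0,t]$.

Let $m(z)$ be the row vector of all $\ell$ monomials in the registers of degree at most $\deg F$. Write $F_\mu$ for the coefficient of the monomial $\mu$ in $F$. Each $\phi_a$ is affine with nonnegative rational coefficients, so
$$m(\phi_a(z))=m(z)T_a$$
for a nonnegative rational matrix $T_a$. Choose positive rationals $\lambda\le1/4$ and $\kappa\le\theta/4$ such that $\lambda T_a\mathbf 1\le(\gamma/2)\mathbf 1$ for all $a$ and $\kappa|F_\mu|\le\gamma/4$ for all $\mu$.

**The model** The set $X$ has two blocks, with no transitions between them. The first is $\{e,f,g\}$, where $(\sigma,j)$ acts as the digit $\sigma$ of the digit model. Its label as a guess is also that of $\sigma$.

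The second block consists of the monomials and one more state $*$. Between monomials, $M_a$ equals $\lambda T_a$. The entries leading to $*$ bring every row sum of the block to exactly $\gamma/2$, with $M_a(*,*)=\gamma/2$. On this block,
$$r_a=0,\qquad n_a(*)=\frac\gamma4,\qquad n_a(\mu)=\frac\gamma4-\kappa F_\mu\,\mathbb 1\{a\text{ is a claim}\}.$$
All these values of $n_a$ lie in $[0,\gamma/2]$, and $r_{(0,\text{idle})}=0$ on both blocks. We have thus defined a toll model $\mathcal G$. It does not depend on $\omega$, and it is rational if $\gamma$ is.

Given $O$, choose $\omega$ by Lemma 11, taking it rational when $O$ is effectively open. The entries of $m(z_0)$ lie in $[0,1]$. Hence
$$u_O=\frac1{\ell+2}\Big(\delta_e+\delta_g+m(z_0)+\big(\ell-m(z_0)\mathbf 1\big)\delta_*\Big)$$
is a belief, and it is rational if $\omega$ is.

**The value** Omit the factor $1/(\ell+2)$ for the moment. After $t$ steps, the second block has total weight $\ell(\gamma/2)^t$, and its weights on the monomials are $\lambda^tm(z_t)$. Its contribution to $\nu$ is therefore $\nu_0-\kappa S(w)$, where
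$$\nu_0=\frac{\ell\gamma}{4-2\gamma},\qquad S(w)=\sum_{t\ge0:\ w_{t+1}\text{ is a claim}}\lambda^tF(z_t).$$
The series converges absolutely because the total weight decays geometrically. Lemma 2 and (1) now give
$$(\ell+2)V_c(u_O)=-\tfrac\theta2(2\hat c-\hat c^2)-\hat c\,\nu_0+E_O(c),$$
where
$$E_O(c)=\max_w\Big[\hat c\,\kappa S(w)-\tfrac\theta2(x(w)-\hat c)^2\Big].$$
A word that spells $\hat c$ and never claims shows that $E_O(c)\ge0$. We show that $E_O(c)>0$ if and only if $\hat c\in O$. This implies $E_\emptyset=0$ and $\beta_O=E_O/(\ell+2)$, which proves the theorem.

*Suppose $\hat c\in O$.* Then $(\hat c,\omega)$ lies in a listed rectangle. Take $q=q'$ large, and let $p,p'$ be nearest integers to $q\hat c$ and $q\omega$. Then $(p,q,p',q')\in W$, so $P(p,q,p',q',y)=0$ for some $y$.

Consider a word whose digits spell $\hat c$, which raises the counters to these values and then idles. As $t\to\infty$, $F(z_t)$ tends to a limit of at least $1-\frac14-\frac14$. Replace one idle step by a claim, at a time when $F(z_t)>0$. The resulting word has $x(w)=\hat c$ and $S(w)>0$. Hence $E_O(c)>0$.

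*Suppose $E_O(c)>0$,* and let $w$ attain the maximum. Then $S(w)>0$, so there is a least $t$ with $F(z_t)>0$. At that time the integer $P^2$ is less than $1$, and hence zero. The counters therefore satisfy $(p,q,p',q')\in W$ and $1\le q\le t$. Positivity of $F$ also gives
$$|x_t-p/q|<1/q,\qquad|\omega-p'/q'|<1/q' .$$
Since $F\le1$ and the earlier terms of $S(w)$ are nonpositive, $S(w)\le\lambda^t/(1-\lambda)\le2\cdot4^{-t}$. Consequently,
$$(x(w)-\hat c)^2<\frac{2\kappa}\theta S(w)\le4^{-t}.$$
Both $|x(w)-\hat c|$ and $|x(w)-x_t|$ are thus at most $2^{-t}\le1/q$, and so $|\hat c-p/q|<3/q$. The point $(\hat c,\omega)$ lies in the rectangle (2), which is contained in $U$. Hence $\hat c\in O$. ∎

### B.2 Proof of Theorem 7

If the price rises by $\eta$, then $Q_c(b,\iota)$ falls by at least $\eta$, and $Q_c(b,\bar\iota)$ falls by at most $\gamma H\eta$. For $\gamma\le1/2$ we have $\gamma H\le1$, so $Q_c(b,\iota)-Q_c(b,\bar\iota)$ is nonincreasing. Together with Lemma 1, this gives the first claim.

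Now let $\gamma>1/2$. Lemma 1 gives the necessity of the stated conditions. For sufficiency, rescale so that $K\subseteq(0,1)$, which forces $[1,\infty)\subseteq K'$. The open sets $O=(0,\infty)\setminus K$ and $O'=(0,\infty)\setminus K'$ are disjoint. Since $\gamma H>1$, there is a $k$ with $\sum_{t=1}^k\gamma^t\ge1$. Let $p$ be the reciprocal of this sum.

Add to $\mathcal G$ two states $s_0,s_1$, and let $b$ be uniform on them. At these states, designate two actions as guesses of the index and call all other actions *pass*.

* A wrong guess has reward $-4$ and leads to $\bot$.
* A correct guess leads through $k$ quiet states. The state at time $k+1$ is drawn from $u_{O'}$.
* Passing leads through $k$ layers of three states. At each time $1,\dots,k$, independently of the past, the state is one of two toll states with probability $p/2$ each, and a quiet state otherwise. These toll states have the usual rewards and emit *alarm*. The state at time $k+1$ is drawn from $u_O$.

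All other new rewards are zero. Within the layers, neither the state nor the action affects the future. Each alarm therefore costs exactly $\hat c$, for a discounted total of $p\hat c\sum_{t=1}^k\gamma^t=\hat c$.

Passing without a request has value $Y$, and requesting followed by the correct guess has value $Z$, where
$$Y=-\hat c+\gamma^{k+1}V_c(u_O),\qquad Z=-c+\gamma^{k+1}V_c(u_{O'}).$$
By Lemma 2, $Y>-2$. A blind or wrong guess has value at most $-2$, and requesting followed by passing has value $Y-c$. Hence $\iota$ is optimal exactly when $Z\ge Y$, and $\bar\iota$ is optimal exactly when $Z\le Y$. We have
$$Z-Y=(\hat c-c)+\gamma^{k+1}\big(\beta_{O'}(c)-\beta_O(c)\big).$$

For $c\le1$, the first term vanishes, and at most one of $\beta_O(c)$ and $\beta_{O'}(c)$ is positive. Thus $Z\ge Y$ exactly on $K$, and $Z\le Y$ exactly on $K'$. For $c>1$ we have $\hat c=1\in O\setminus O'$, so $Z<Y$, as required. The construction preserves rationality. ∎

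### B.3 Proof of Theorem 8

By monotonicity and continuity, $V_c(x)=V_\infty(x)$ for every belief $x$ and every price $c\ge c^*(x)$. This gives constancy beyond $c_n$.

Fix $I=(c_i,c']$ with $c'<c_{i+1}$. Call a belief $x\in\mathcal S\cup\{b\}$ *passive* if $c^*(x)\le c_i$, and *active* otherwise. A passive belief satisfies
$$V_c(x)=V_\infty(x)\qquad(c\in I).\tag{3}$$
An active belief has $c^*(x)>c'$. There is therefore an $\eta>0$ with $V_c(x)\ge V_\infty(x)+\eta$ for all active $x$ and all $c\in I$.

Choose $T$ with $\gamma^T\Lambda<\eta$. A policy that makes no request before time $T$ has value at most $V_\infty(x)+\gamma^T\Lambda$, so it is not optimal from an active belief. Observations carry no information. Hence, for each $c\in I$, an optimal deterministic policy from an active $x$ plays some word $w_x$ of length less than $T$ and then requests. This word is nonempty if $x$ is a corner belief. Writing $R(x,w_x)$ for its expected discounted reward, we obtain
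$$V_c(x)=R(x,w_x)+\gamma^{|w_x|}\Big(\sum_s\Pr(s\mid x,w_x)V_c(s)-c\Big).\tag{4}$$

For a fixed choice of words, the equations (3) and (4) at the corner beliefs define a contraction, and its fixed point determines the value at $b$. The solution is unique and affine in $c$. There are finitely many choices of words. So the continuous function $V_c(b)$ agrees at each point of $I$ with one of finitely many affine functions, and it has finitely many linear pieces there.

On each piece, $Q_c(b,d)-V_c(b)$ is convex and nonpositive. If it vanishes at an interior point, it vanishes on the whole piece. Every boundary point of $K(b,d)$ is therefore an endpoint of a piece or one of the $c_i$. This gives the last assertion. ∎

### B.4 Proof of the bound in Theorem 10

If $\Lambda=0$ there are no gaps, so assume $\Lambda>0$. Let $\pi$ and $\pi'$ be optimal from $b$ at prices $c<c'$, and put $\Delta R=R^\pi(b)-R^{\pi'}(b)$ and $\Delta N=N^\pi(b)-N^{\pi'}(b)$. Optimality gives
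$$c\,\Delta N\le\Delta R\le c'\Delta N.\tag{5}$$
Hence $\Delta N\ge0$ and $\Delta R\ge0$. In other words, both $R$ and $N$ are nonincreasing along optimal policies at strictly increasing prices.

Take finitely many gaps, in increasing order. In the $i$-th, choose any price $c_i$, and let $\varepsilon_i>0$ be the regret of $d$ there. The right endpoint $c_i'$ of this gap lies in $K(b,d)$, and $c_i'\le\Lambda$ by Lemma 1. Let $\pi_i$ be optimal at $c_i$, and let $\pi_i'$ be a policy that is optimal at $c_i'$ and begins with $d$. With the corresponding differences,
$$0<\varepsilon_i\le\Delta R_i-c_i\Delta N_i .$$
By (5), $\Delta N_i>0$, and the ratio $\bar c_i=\Delta R_i/\Delta N_i$ lies in $(c_i,c_i']$. With $r=\Lambda/H$, we get
$$\varepsilon_i\le(\bar c_i-c_i)\Delta N_i=\frac{\bar c_i-c_i}{\bar c_i+r}\,\big(\Delta R_i+r\Delta N_i\big).$$

The intervals $(c_i,\bar c_i]$ are disjoint and contained in $(0,\Lambda]$. The first factors therefore sum to at most
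$$\int_0^\Lambda\frac{dc}{c+r}=\ln(1+H).$$
Since $c_1<c_1'<c_2<c_2'<\cdots$, monotonicity gives $\sum_i\Delta R_i\le\Lambda$ and $\sum_i\Delta N_i\le H$. The second factors thus sum to at most $2\Lambda$. By the Cauchy–Schwarz inequality,
$$\sum_i\sqrt{\varepsilon_i}\le\sqrt{2\Lambda\ln(1+H)} .$$
Taking the supremum over the prices $c_i$, and then over finite families of gaps, proves the bound. ∎
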